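# On a Parity Obstruction for Copas' Local Likelihood Density Estimator

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The small bandwidth theory of Copas' (1995) estimator requires a unique nonsingular local fit. This paper asks whether a $p$-parameter family of probability densities can provide such a fit for every smooth positive density. Among smooth families definable in an o-minimal structure, which include the usual closed-form models, one that does so exists if and only if $p$ is even. For odd $p$, at all but finitely many points, no fitting rule can match the value and the first $p-1$ derivatives of every density while depending continuously on the density. In polynomial exponential families with odd $p\ge3$, there are densities arbitrarily near the model for which the bias term on an interval has order $h^{p-1}$ instead of $h^{p+1}$.

*Keywords:* local likelihood ; locally parametric model ; Euler characteristic ; o-minimal structure ; asymptotic bias

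## 1. INTRODUCTION

The density estimators of Copas (1995), Hjort and Jones (1996) and Loader (1996) have the form $\widehat f_n(x)=f(x;\widehat\theta_n)$, where a model $f(\cdot;\theta)$ with $p$ parameters is refitted at each point $x$. Let $X_1,\dots,X_n$ be a sample from a density $f$, and put $K_h(u)=K(u/h)/h$ and $w_h=K_h/K_h(0)$ for a kernel $K$ and a bandwidth $h$. Copas takes $\widehat\theta_n$ to maximize

$$
L_n(\theta)=\frac1n\sum_{i=1}^n w_h(X_i-x)\log f(X_i;\theta)+\Big\{1-\frac1n\sum_{i=1}^n w_h(X_i-x)\Big\}\log\Big\{1-\int w_h(t-x)f(t;\theta)\,dt\Big\}. \tag{1.1}
$$

The last logarithm is that of a censoring probability, so the construction presupposes that the members of the model are probability densities.

Hjort and Jones (1996) found that the order of the bias of their estimator is governed by $p$ alone. Kim, Park and Kim (2001) obtained the same expansions for (1.1) with $p\le4$, and noted that in general the order is $h^{p+1}$ for odd $p$ and $h^p$ for even $p$. Park, Kim and Jones (2002) unified the small bandwidth theory over the class of Eguchi and Copas (1998). The mechanism is that, as $h\to0$, the fitted member tends to one with the same value and first $p-1$ derivatives at $x$ as $f$.

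Hjort and Jones (1996) and Kim, Park and Kim (2001) assume that the local fit exists, is unique and is nonsingular. These conditions involve the unknown $f$, so one would like a model that satisfies them whatever $f$ may be. For $p=1$ there is none: two members could never cross, and hence could not both have unit mass. For $p=2$ the normal model matches every $f$ exactly once, because matching reduces to the monotone equation $z/\phi(z)=-f'(x)/f(x)^2$. Without normalization, Loader's log-polynomials match every $f$ exactly once for every $p$; see Strähl, Ziegel and Dümbgen (2020) for the log-quadratic case.

This leads to the question of the present paper: *for which $p$ is there a family of probability densities that satisfies these conditions for every smooth positive $f$?* For models with a standard finiteness property, called tameness below, the answer is that $p$ must be even, and that every even $p$ occurs. In particular no three-parameter tame family will do, however it is designed.

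The closest earlier parity phenomenon that I know is due to Karlin and Szegő (1960). The Wronskian of consecutive nonconstant orthogonal polynomials has real zeros exactly when their number is odd, and such polynomials span the scores of a polynomial exponential family. The obstruction found here uses neither exponential form nor orthogonality. Its proof rests on integration with respect to the Euler characteristic, developed by Viro (1988) and Schapira (1991).

## 2. ASYMPTOTIC PROPERTIES

Let $I$ be an open interval and $\mathcal F$ the set of positive $C^\infty$ probability densities on $I$. Convergence in $\mathcal F$ means locally uniform convergence of all derivatives. The following assumptions will be used :

(A.1) $K$ is a symmetric probability density supported in $[-1,1]$, and $K\le K(0)$ ;

(A.2) $\Theta\subset\mathbb R^p$ is open, $f(t;\theta)$ is $C^\infty$ on $I\times\Theta$, and $f(\cdot;\theta)\in\mathcal F$ for every $\theta$ ;

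(A.3) The model is *tame*: $f(t;\theta)$ is definable in some o-minimal expansion of the real field.

All semialgebraic functions, $\exp$, $\log$, $\arctan$, the normal distribution function and the gamma function on $(0,\infty)$ are definable in one such structure (Speissegger, 1999; van den Dries and Speissegger, 2000). Thus (A.3) covers the normal, skew-normal, Student and generalized gamma families and their finite mixtures.

With $\mathcal J=(0,\infty)\times\mathbb R^{p-1}$, write

$$
j_xf=\big(f(x),f'(x),\dots,f^{(p-1)}(x)\big)\in\mathcal J,\qquad J_x(\theta)=j_xf(\cdot;\theta).
$$

A *matching rule* at $x$ is a map $\theta_0:\mathcal F\to\Theta$ such that $J_x(\theta_0(f))=j_xf$ for all $f$. The main result does not depend on how the rule is produced :

**Theorem 1.** *Assume (A.2) and (A.3), and let $p$ be odd. Then a continuous matching rule exists at only finitely many points $x\in I$.*

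At every other point, either some density cannot be matched, or the matched parameter must be discontinuous in the density. For a location family the exceptional set is translation invariant, and so it is empty.

**Remark 1.** The proof uses normalization only through a common upper bound on the masses of the members. Loader's model shows that this bound cannot be dropped. I do not know whether (A.3) can be dropped.

To apply this to Copas' estimator, consider the equation

$$
\frac{\partial}{\partial\theta}\mathrm EL_n(\theta)=0. \tag{2.1}
$$

Let $u_\theta=\partial\log f(\cdot;\theta)/\partial\theta$, and let $B(\theta)$ be the matrix with columns $u_\theta^{(k)}(x)/k!$, $0\le k<p$. Call the model *regular at $x$* if every $f\in\mathcal F$ has a $\theta_0\in\Theta$ such that $B(\theta_0)$ is nonsingular and each compact neighborhood of $\theta_0$ contains exactly one root of (2.1) for all small $h$. This is a weakened form of what Kim, Park and Kim (2001) use, namely a unique root that converges to a limit where $B$ is nonsingular.

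**Theorem 2.** *Assume (A.1).*

*(i) A model satisfying (A.2) is regular at $x$ if and only if $J_x$ is a diffeomorphism of $\Theta$ onto $\mathcal J$.*

*(ii) If $p$ is odd, a model satisfying (A.2) and (A.3) is regular at only finitely many points.*

*(iii) If $p$ is even, the model*

$$
f(t;\theta)=\frac{(1+t^2)^{p/2-1}}{Z(\theta)Q_\theta(t)},\qquad Q_\theta(t)=t^p+\sum_{j=1}^p\theta_jt^{j-1},\qquad \Theta=\{\theta:Q_\theta>0\text{ on }\mathbb R\}, \tag{2.2}
$$

*where $Z(\theta)$ is the normalizing constant, satisfies (A.2) and (A.3) and is regular at every $x\in\mathbb R$.*

For $p=2$, (2.2) is the Cauchy family. In general it consists of autoregressive spectral densities carried from the circle to the line.

**Remark 2.** Theorem 2 also holds, with the same proof, for the likelihood of Hjort and Jones (1996). Regularity concerns roots of the population equation in compact sets, and (iii) makes no claim about global maximizers of $L_n$.

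Theorems 1 and 2 do not say that $\widehat f_n$ loses its rate in every model with odd $p$. The next result shows that it does in a standard class. Let

$$
f(t;\theta)=g(t)\exp\{\theta_1t+\cdots+\theta_pt^p-\psi(\theta)\},\qquad\theta\in\mathbb R^p, \tag{2.3}
$$

where $g$ is positive and $C^\infty$ on $I$, and $\int_Ig(t)e^{a|t|^p}dt<\infty$ for all $a$. Examples are log-polynomial densities on a bounded interval, and $p=3$ with $g(t)=e^{-t^4}$ on $\mathbb R$. For odd $p\ge3$ put

$$
\Delta=\frac{f^{(p-1)}(x)-\max\{f^{(p-1)}(x;\theta):f^{(k)}(x;\theta)=f^{(k)}(x)\text{ for }k\le p-2\}}{(p-1)!\,f(x)}.
$$

It will be shown that the maximum exists. Let $\pi_k$ be the monic orthogonal polynomials for the norm $\|P\|^2=\int KP^2$, and write

$$
W_k=\frac{\sum_{i=1}^n(Y_{ik}-\mathrm EY_{ik})}{nf(x)\|\pi_k\|^2},\qquad Y_{ik}=K_h(X_i-x)\,\pi_k\Big(\frac{X_i-x}{h}\Big),\qquad r=(nh)^{-1/2}+h^{p-1}.
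$$

**Theorem 3.** *Assume (A.1), let the model be (2.3) with odd $p\ge3$, and let $f\in\mathcal F$, $x\in I$, $h\to0$ and $nh\to\infty$.*

*(i) With probability tending to one $L_n$ has a global maximizer, and for any choice of it,*

$$
\frac{\widehat f_n(x)}{f(x)}-1=\sum_{k=0}^{p-2}\pi_k(0)W_k+\pi_{p-1}(0)\min\{W_{p-1},-\Delta h^{p-1}\}+o_p(r). \tag{2.4}
$$

*(ii) If $\Delta>0$, then $\{\widehat f_n(x)-f(x)\}/r$ and its reciprocal are both bounded in probability.*

*(iii) $\Delta$ is continuous in $(x,f)$, and every member of the model is a limit in $\mathcal F$ of densities for which $\Delta>0$ on an interval.*

**Remark 3.** When $\Delta>0$ the best rate is therefore $n^{-(p-1)/(2p-1)}$, whereas a bias of order $h^{p+1}$ would give $n^{-(p+1)/(2p+3)}$. For $p=3$ these are $n^{-2/5}$ and $n^{-4/9}$, so the third parameter brings no gain in rate. This does not contradict the earlier theorems, whose hypotheses fail at such $f$.

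## 3. PROOFS

The following facts on definable sets are in van den Dries (1998, Chapters 3, 4 and 9).

(E.1) In a definable family of sets, the number of connected components is bounded. For a definable family of integer-valued functions on $\mathbb R^2$, each function is constant on the cells of a partition whose size is bounded over the family. A cell is a point, an open vertical interval, a graph over an open interval, or an open band between two graphs. The functions defining the graphs may be taken continuous, and constant or strictly monotone.

(E.2) The Euler characteristic $\chi$ is additive, is invariant under definable bijections, and equals $(-1)^k$ on an open $k$-dimensional cell. For definable integer-valued $\varphi$, the integral $\int\varphi\,d\chi=\sum_jj\,\chi\{\varphi=j\}$ can be computed by iterated integration, and the partial integrals are definable.

(E.3) Let $Y$ be compact and definable, let $\varphi$ be definable and integer-valued on $Y$, and fix $y^*\in Y$. If $\rho:Y\to[0,\infty)$ is continuous, definable and zero exactly at $y^*$, then $\int_{\rho<\epsilon}\varphi\,d\chi$ is, for small $\epsilon$, independent of $\rho$.

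To see (E.3), write $\varphi$ as an integer combination of indicators of compact definable sets $Y'$. Only those containing $y^*$ matter. By the triviality theorem, $Y'\cap\{\rho\le\epsilon\}$ is a cone over $Y'\cap\{\rho=\epsilon\}$. Hence $\chi(Y'\cap\{\rho<\epsilon\})$ is the Euler characteristic of the local homology of $Y'$ at $y^*$, which does not involve $\rho$.

One construction is also needed. For $y\in\mathcal J$ let

$$
f_y(t)=\exp\{-e^{t^2}+P_y(t)-a(y)(t-x)^{2p}\},\qquad t\in I, \tag{3.1}
$$

where $P_y$ is the polynomial of degree less than $p$ that makes $j_xf_y=y$. The mass decreases strictly from $\infty$ to $0$ as the coefficient $a$ runs over $\mathbb R$, so a unique $a(y)$ gives unit mass. By the implicit function theorem, $y\mapsto f_y$ is a continuous map from $\mathcal J$ into $\mathcal F$.

**Proof of Theorem 1.** The idea is that an excursion of a density above a high level is short. Excursions must therefore begin and end at the same rate, when counted by $\chi$. For odd $p$, a single member upsets this balance.

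*Step 1: reduction to a bijection.* If $\theta_0$ is a continuous matching rule at $x$, then $G(y)=\theta_0(f_y)$ is a continuous right inverse of $J_x$. Its image is connected, and is open by invariance of domain. It also equals $\{\theta:G(J_x(\theta))=\theta\}$, which is closed in $\Theta$. So $J_x$ maps one component of $\Theta$ bijectively onto $\mathcal J$.

There are finitely many components, and for each of them the set of such $x$ is definable. If the theorem fails, one of these sets is infinite and so contains an interval. Replacing $\Theta$ by that component, we may assume that $J_x:\Theta\to\mathcal J$ is bijective for all $x$ in a bounded open interval $U$ with $\overline U\subset I$. By invariance of domain,

$$
(t,\theta)\mapsto(t,y_0,\dots,y_{p-1})=(t,J_t(\theta))
$$

is a definable homeomorphism of $U\times\Theta$ onto $U\times\mathcal J$. Call $\theta(x,c)=J_x^{-1}(c,0,\dots,0)$ the *flat member* at $(x,c)$.

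Let $\sigma^-(t,\theta)$ and $\sigma^+(t,\theta)$, with values in $\{-1,0,1\}$, be the signs of $f'(\cdot;\theta)$ immediately to the left and to the right of $t$. They exist and are definable by (A.3). Put $e=\sigma^--\sigma^+$ and $e^*(x,c)=e(x,\theta(x,c))$.

*Step 2: the set $\{e^*\ne0\}$ has empty interior.* Otherwise $e^*$ equals a constant $\kappa\neq0$ near some $(x_0,c_0)$. Let $\theta^*=\theta(x_0,c_0)$. If $f(\cdot;\theta^*)$ were constant on one side of $x_0$, it would be the flat member at nearby points of that side, and $e^*$ would vanish there. So $x_0$ is an isolated zero of $f'(\cdot;\theta^*)$.

Choose $[x_0-\delta,x_0+\delta]\subset U$ containing no other zero. Choose a closed ball $D\subset\Theta$ about $\theta^*$ on which $f'(x_0\pm\delta;\theta)$ keep their signs. Let $Y$ be the zero set of $f'$ in $[x_0-\delta,x_0+\delta]\times D$. In this box $e$ vanishes outside $Y$. The functions

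$$
\rho_1=|\theta-\theta^*|,\qquad\rho_2=\max\{|t-x_0|,|y_0-c_0|,|y_1|,\dots,|y_{p-1}|\}
$$

vanish on $Y$ exactly at $(x_0,\theta^*)$.

For fixed $\theta\in D$, the function $e(\cdot,\theta)$ has finite support. Its sum over the interval telescopes to $\operatorname{sgn}f'(x_0-\delta;\theta)-\operatorname{sgn}f'(x_0+\delta;\theta)=\kappa$. Since an open ball in $\mathbb R^p$ has $\chi=(-1)^p$,

$$
\int_{\rho_1<\epsilon}e\,d\chi=(-1)^p\kappa=-\kappa .
$$

For small $\epsilon$, the set $\{\rho_2<\epsilon\}$ lies in the box and is an open cube in the coordinates $(t,y)$. Fix $(t,y_0)$, and consider the points at which $y_k$ is the first nonzero one among $y_1,\dots,y_{p-1}$. There $e=0$ if $k$ is odd, and $e=-2\operatorname{sgn}y_k$ if $k$ is even. The parts with $y_k>0$ and $y_k<0$ are cells of equal dimension, so they cancel. Only the flat member remains, and it contributes $\kappa$. Integrating over the open square of values $(t,y_0)$ gives

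$$
\int_{\rho_2<\epsilon}e\,d\chi=\kappa .
$$

By (E.3), $\kappa=-\kappa$, a contradiction.

*Step 3: an imbalance.* For $x\in U$ and $c>0$ put

$$
A^+=\{\theta:f(x;\theta)=c,\ \sigma^+(x,\theta)=1\},\qquad A^-=\{\theta:f(x;\theta)=c,\ \sigma^-(x,\theta)=-1\}.
$$

These are the members that exceed $c$ immediately to the right, and immediately to the left, of $x$. Consider a member with $y_0=c$ whose first nonzero derivative has order $k\le p-1$. It lies in $A^+$ if and only if $y_k>0$, and in $A^-$ if and only if $(-1)^ky_k>0$. Both sets are definably bijective with $(0,\infty)\times\mathbb R^{p-1-k}$. Hence only the flat member contributes to $\chi(A^+)-\chi(A^-)$.

By Step 2 and (E.1), for all large $c$ we have $e^*(x,c)=0$ except at finitely many $x$. Where $e^*=0$, the flat member is either strictly monotone near $x$ or constant near $x$. In the first case it lies in exactly one of $A^+$ and $A^-$.

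The points $x$ of the second kind form an open set with a number of components bounded in $c$. On each component $\theta(\cdot,c)$ is locally constant, by injectivity, and hence constant. A single density then equals $c$ on that component, which therefore has length at most $1/c$. Consequently

$$
|\chi(A^+)-\chi(A^-)|=1\quad\text{for all }x\in U\text{ outside a set of length }O(1/c). \tag{3.2}
$$

*Step 4: a balance.* For $s<t$ in $I$ define

$$
\nu_c(s,t)=\chi\{\theta:f(s;\theta)=f(t;\theta)=c,\ f(\cdot;\theta)>c\text{ on }(s,t)\},
$$

and put $\nu_c=0$ elsewhere. Since the members have unit mass, $\nu_c$ is supported in the strip $0<t-s<1/c$. For the same reason, when $c$ is large and $x\in U$, each member of $A^+$ returns to the level $c$ at a unique first point $t\in I$ to the right of $x$. The same holds to the left for $A^-$. By (E.2),

$$
\chi(A^+)=\int\nu_c(x,t)\,d\chi(t),\qquad\chi(A^-)=\int\nu_c(s,x)\,d\chi(s). \tag{3.3}
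$$

By (E.1), $\{\nu_c\ne0\}$ is a disjoint union of at most $N$ cells on which $\nu_c$ is constant, with $N$ independent of $c$. Take one such cell, and let $a\le b$ be the endpoints of its projection on the $s$-axis. If $x\notin[a,b+1/c]$, both lines $s=x$ and $t=x$ miss the cell.

Suppose instead that $a+1/c<x<b$. Each function $\phi$ defining the cell satisfies $s\le\phi(s)\le s+1/c$, so that $\phi(a+)<x<\phi(b-)$. Thus $\phi$ is strictly increasing and takes the value $x$ once. Both lines then meet the cell in one point if it is a graph, and in a nonempty open interval if it is a band.

So the cell contributes equally to the two integrals in (3.3), unless $x\in[a,a+1/c]\cup[b,b+1/c]$. It follows that $\chi(A^+)=\chi(A^-)$ outside a set of length at most $2N/c$. For large $c$ this contradicts (3.2). ∎

**Proof of Theorem 2.** (i) Put $\eta=h/K(0)$ and $v_\theta=f-f(\cdot;\theta)$. Differentiating (1.1) shows that (2.1) is equivalent to

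$$
\int K(z)\{u_\theta(x+hz)+d_h(\theta)\}\,v_\theta(x+hz)\,dz=0,\qquad
d_h(\theta)=\frac{\eta\int K(z)\,\partial_\theta f(x+hz;\theta)\,dz}{1-\eta\int K(z)f(x+hz;\theta)\,dz}. \tag{3.4}
$$

Here $d_h(\theta)$ is smooth in $(h,\theta)$ and $d_0=0$. For the likelihood of Hjort and Jones, $d_h$ is replaced by $0$.

Suppose $B(\theta^*)$ is nonsingular, and work near $(h,\theta)=(0,\theta^*)$. Let $\widetilde B$ be $B(\theta)$ with $d_h(\theta)$ added to its first column. Then

$$
\widetilde B^{-1}\{u_\theta(x+s)+d_h(\theta)\}=(1,s,\dots,s^{p-1})^t+s^pR(s,h,\theta)
$$

with $R$ smooth. Multiply (3.4) by $\widetilde B^{-1}$, divide the row with index $j=0,\dots,p-1$ by $h^j$, and expand $v_\theta$ about $x$. This gives

$$
(\Gamma+hG_1)\big(h^kv_\theta^{(k)}(x)/k!\big)_{0\le k<p}=h^pG_2,
$$

where $\Gamma=(\int z^{j+k}K)$ is positive definite and $G_1,G_2$ are smooth in $(h,\theta)$. For small $h>0$, equation (2.1) is therefore equivalent near $\theta^*$ to

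$$
j_xf-J_x(\theta)=hH(h,\theta), \tag{3.5}
$$

with $H$ smooth up to $h=0$. By Leibniz' rule, $\partial J_x/\partial\theta$ is nonsingular exactly where $B$ is. Two consequences follow for a point $\theta^*$ with $B(\theta^*)$ nonsingular.

(a) If $\theta^*$ is a limit of roots as $h\to0$, then $J_x(\theta^*)=j_xf$.

(b) If $J_x(\theta^*)=j_xf$, then some neighborhood of $\theta^*$ contains exactly one root for small $h$, and this root tends to $\theta^*$. This is the implicit function theorem applied to (3.5).

If $J_x$ is a diffeomorphism onto $\mathcal J$, then (a), (b) and compactness give regularity.

Conversely, assume regularity. By (a) and (3.1), $J_x$ is onto. Take $f=f(\cdot;\theta)$. Then $\theta$ is a root for all small $h$, so uniqueness forces $\theta_0=\theta$, and $B(\theta)$ is nonsingular. If $J_x(\theta')=J_x(\theta)$, then (b) supplies roots tending to $\theta'$, and uniqueness forces $\theta'=\theta$. So $J_x$ is a diffeomorphism.

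(ii) At a regular point, $f\mapsto J_x^{-1}(j_xf)$ is a continuous matching rule. Apply Theorem 1.

(iii) Condition (A.2) is clear. For each pattern of root multiplicities, the residue theorem expresses $Z(\theta)$ as a rational function of the roots of $Q_\theta$. So the model is semialgebraic.

Put $\omega(t)=(1+t^2)^{p/2-1}$. The members are the functions $\omega/Q$, where $Q$ is a positive polynomial of degree $p$ and $\int\omega/Q=1$. Prescribing $j_x(\omega/Q)$ amounts to requiring $Q=Q_0+\lambda(t-x)^p$, where $Q_0$ is a given polynomial of degree less than $p$ with $Q_0(x)>0$. Such a $Q$ is positive and of degree $p$ exactly when

$$
\lambda>\lambda^*=\sup_{t\ne x}\frac{-Q_0(t)}{(t-x)^p},\qquad\text{and}\quad0\le\lambda^*<\infty .
$$

At $\lambda=\lambda^*$, the nonnegative polynomial $Q$ has a real zero or has degree less than $p$. In either case $\int\omega/Q=\infty$. The mass thus decreases continuously and strictly from $\infty$ to $0$ on $(\lambda^*,\infty)$, and $J_x$ is bijective.

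A nonzero directional derivative in $\theta$ changes $\omega/Q$ by $-\omega V/Q^2$, where $V\neq0$ is a polynomial of degree at most $p$ with $\int\omega V/Q^2=0$. If the corresponding derivative of $J_x$ vanished, $V$ would be a multiple of $(t-x)^p$. It would then have one sign, which is impossible. So $J_x$ is a diffeomorphism, and (i) applies. ∎

**Proof of Theorem 3.** The argument follows the pattern of Chernoff (1954) and Geyer (1994) for constrained estimation. Its main point is to identify the limit of the normalization constraint.

*Step 1: the constraint, and part (iii).* Write $q=p-1$, and let $\beta=(\beta_0,\dots,\beta_p)$ be the Taylor coefficients of $\log(f/g)$ at $x$. For $b\in\mathbb R^{p+1}$ put

$$
f_b(t)=g(t)\exp\Big\{\sum_{j=0}^pb_j(t-x)^j\Big\},\qquad M(b)=\int f_b,\qquad m(b_0,\dots,b_q)=\min_{b_p}M(b).
$$

The model is $\{f_b:M(b)=1\}$. The function $M$ is smooth and convex. As $p$ is odd, $M\to\infty$ as $|b_p|\to\infty$, locally uniformly in the other variables. So the minimum exists and $m$ is continuous.

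As $q$ is even, $m$ increases strictly in $b_q$ from $0$ to $\infty$. The coefficients $(b_0,\dots,b_q)$ belong to a member exactly when $m\le1$. Therefore $\Delta=\beta_q-\tau$, where $\tau$ is the unique solution of $m(\beta_0,\dots,\beta_{q-1},\tau)=1$. In particular $\Delta$ is continuous in $(x,f)$.

Given a member $f(\cdot;\theta)$, choose $x\in I$ with $\int(t-x)^pf(t;\theta)\,dt=0$. Then $\partial M/\partial b_p=0$ at this member, so $m=1$ and $\Delta=0$. Take a smooth compactly supported $\zeta$ that equals $(t-x)^q$ near $x$ and has $\int\zeta f(\cdot;\theta)=0$. For small $\epsilon>0$, the density $(1+\epsilon\zeta)f(\cdot;\theta)$ has $\Delta=\epsilon$ at $x$. With continuity this proves (iii).

*Step 2: a quadratic approximation.* For a polynomial $P(z)=\sum_{j=0}^pP_jz^j$, let $b(P)_j=\beta_j+rh^{-j}P_j$, so that

$$
f_{b(P)}(t)=f_\beta(t)\exp\{rP((t-x)/h)\}.
$$

The model corresponds to the closed nonrandom set $\mathcal S_n=\{P:M(b(P))=1\}$. With $\eta=h/K(0)$, put

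$$
T(P)=\frac1n\sum_{i=1}^nK_h(X_i-x)P\Big(\frac{X_i-x}h\Big),\qquad C(P)=\int K(z)f_\beta(x+hz)e^{rP(z)}dz .
$$

On $\mathcal S_n$, the function $L_n/(\eta r^2)$ differs by a constant from

$$
\Lambda_n(P)=r^{-1}T(P)+r^{-2}\{\eta^{-1}-T(1)\}\log\frac{1-\eta C(P)}{1-\eta C(0)} .
$$

Set $\Lambda_n=-\infty$ where $\eta C(P)\ge1$. Since $C$ is convex and $\eta T(1)\le1$, $\Lambda_n$ is concave on the whole space of polynomials of degree at most $p$.

We have $f_\beta(x+hz)=f(x+hz)+O(h^{p+1})$ for $|z|\le1$, and $h^{p+1}=o(r)$. Hence, uniformly on bounded sets,

$$
C(P)-C(0)=r\,\mathrm ET(P)+\tfrac12r^2f(x)\|P\|^2+o(r^2).
$$

Also $\{1-\eta T(1)\}/\{1-\eta C(0)\}=1+O_p(hr)$. Expanding the logarithm gives, uniformly on bounded sets,

$$
\Lambda_n(P)=\tfrac12f(x)\big\{\|\xi_n\|^2-\|P-\xi_n\|^2\big\}+o_p(1),\qquad\xi_n=r^{-1}\sum_{k=0}^pW_k\pi_k=O_p(1). \tag{3.6}
$$

*Step 3: the limit of $\mathcal S_n$.* It suffices to argue along subsequences on which $\gamma_n=h^q/r$ tends to some $\gamma\in[0,1]$. Put

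$$
\mathcal S=\{P:P_p=0,\ P_q\le-\gamma\Delta\}.
$$

Let $P^n\to P$ and $M_n=M(b(P^n))$. Note that if $\gamma>0$, then $b(P^n)_j\to\beta_j$ for $j<q$, and $b(P^n)_q\to\beta_q+P_q/\gamma$.

(a) *If $P_p\ne0$, then $M_n\to\infty$.* Indeed $rh^{-p}\to\infty$, so the exponent $rP^n((t-x)/h)$ tends to $\infty$ on a fixed interval where $P_p(t-x)^p>0$.

(b) *If $P_q>-\gamma\Delta$, then $\liminf M_n>1$.* For $\gamma>0$ this follows from $M\ge m$ and $\beta_q+P_q/\gamma>\tau$. For $\gamma=0$, fix a compact interval on each side of $x$. On the one where $P^n_p(t-x)^p\ge0$, the exponent is at least $\gamma_n^{-1}\{P_q(t-x)^q+o(1)\}$, which tends to $\infty$.

(c) *If $P_p=0$ and $P_q<-\gamma\Delta$, some sequence $P^n\to P$ has $M_n<1$ eventually.* For $\gamma>0$, change only the top coefficient of $P$, so that $b_p$ stays at the minimizer defining $m(\beta_0,\dots,\beta_{q-1},\beta_q+P_q/\gamma)<1$. The change is $O(h^p/r)=o(1)$. For $\gamma=0$, take $P^n=P$. This polynomial is bounded above, and $rP((t-x)/h)\to-\infty$ for $t\neq x$, so $M_n\to0$ by dominated convergence.

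By (a) and (b), every limit of points of $\mathcal S_n$ lies in $\mathcal S$. In case (c), raising the top coefficient to any fixed $\delta>0$ makes $M_n>1$ eventually, by (a). The intermediate value theorem then gives $\operatorname{dist}(P,\mathcal S_n)\to0$. Such $P$ are dense in $\mathcal S$. Hence $\operatorname{dist}(\cdot,\mathcal S_n)\to\operatorname{dist}(\cdot,\mathcal S)$ uniformly on bounded sets.

*Step 4: the maximizer.* The sets $\mathcal S_n$ contain a bounded sequence. By (3.6), with probability arbitrarily near one, $\Lambda_n$ is smaller on a large sphere than along this sequence. By concavity it is then also smaller outside the sphere. So with probability tending to one a maximizer $\widehat P$ over $\mathcal S_n$ exists, and all maximizers are $O_p(1)$.

By (3.6) and Step 3,

$$
\operatorname{dist}(\widehat P,\mathcal S)=o_p(1),\qquad\|\widehat P-\xi_n\|\le\operatorname{dist}(\xi_n,\mathcal S)+o_p(1).
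$$

As $\mathcal S$ is closed and convex, $\widehat P$ is within $o_p(1)$ of the projection of $\xi_n$ on $\mathcal S$. This projection is

$$
r^{-1}\sum_{k<q}W_k\pi_k+\min\{W_q/r,-\gamma\Delta\}\,\pi_q .
$$

Since $\widehat f_n(x)=f(x)\exp\{r\widehat P(0)\}$ and $r\gamma=h^q+o(r)$, (2.4) follows.

Finally, $(nh)^{1/2}(W_0,\dots,W_q)$ tends in law to a nondegenerate normal vector $(N_0,\dots,N_q)$. Along the subsequence, $\{\widehat f_n(x)/f(x)-1\}/r$ therefore tends in law to

$$
(1-\gamma)\sum_{k<q}\pi_k(0)N_k+\pi_q(0)\min\{(1-\gamma)N_q,-\gamma\Delta\}.
$$

For $\gamma<1$ this has no atom, because $\pi_0=1$. For $\gamma=1$ and $\Delta>0$ it equals $-\pi_q(0)\Delta$. This is nonzero, since $\pi_q$ is an even polynomial with simple zeros. This proves (ii). ∎
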